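# A Dichotomy for Symbolic Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A symbolic causal network describes each proposition by clauses that constrain it without constraining its causes. We determine which finite propositional constraint languages can always be written compactly in this way, when the causal structure on a database's propositions may be chosen freely. Linear size suffices for languages expressible by two-literal clauses, by unit clauses, simple implications and negative clauses, or by the duals of the latter. Every other finite language has databases with $n$ propositions and $O(n)$ constraints that are hard under every causal structure. Networks without exogenous propositions need $2^{\Omega(n)}$ clauses, and networks of polynomial size need $n/\mathrm{polylog}\,n$ exogenous propositions. These bounds are unconditional. We also treat finite languages with equality over arbitrary finite domains, where a variable may be a tuple of bounded length and a network need only be backtrack-free. There the same lower bounds hold exactly when the language has no near-unanimity polymorphism.

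## Introduction

Three tanks stand in a row, joined by two valves:

$$\Delta=\begin{array}{lcl}\mathsf{open}_1&\supset&(\mathsf{full}_0\equiv\mathsf{full}_1)\\ \mathsf{open}_2&\supset&(\mathsf{full}_1\equiv\mathsf{full}_2).\end{array}$$

One might read these sentences as a mechanism by which the valves and the outer tanks determine the middle tank. But they entail

$$\mathsf{open}_1\wedge\mathsf{open}_2\supset(\mathsf{full}_0\equiv\mathsf{full}_2),$$

so the supposed mechanism restricts its own inputs. To keep this reading, we must add the longer sentence to the description of an earlier proposition. There is also a cheaper repair, which is to treat the tanks as causes and the valves as effects. A valve can always be closed, so no new sentence is needed.

Now imagine a large plant in which the tanks themselves operate the valves. It is no longer clear that any assignment of causes and effects keeps the description small.

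Darwiche and Pearl (1994) introduced symbolic causal networks to rule out mechanisms that restrict their inputs. Their completeness theorem implies that every consistent database is induced by some network, but it does not bound the network's size. Whether causal networks can replace ordinary databases depends on that size.

We settle this question for every finite propositional constraint language. The designer may choose any causal structure, rewrite the sentences in any way, and introduce exogenous propositions such as abnormality predicates. For three kinds of language, a simple reorientation always works. For every other language, including Horn clauses with three literals, some databases need exponentially many clauses. Bringing their size down to a polynomial takes nearly as many exogenous propositions as it takes to name a complete model.

We first state this dichotomy and its counterpart for larger domains. We then give a general obstruction to small networks and construct it in two ways, from linear equations and from switches. The last step shows that these two constructions cover all the remaining languages.

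## Causal Forms

A *language* $\Gamma$ is a finite set of relations on a finite domain $D$. It is *propositional* if $D=\{0,1\}$. A *$\Gamma$-database* is a set of constraints $R(p_1,\dots,p_k)$, with $R\in\Gamma$, over a given finite set of variables. A variable may be repeated within a constraint.

A symbolic causal network consists of a directed acyclic graph on the propositions and a *micro theory* for each proposition $p$. This is a set of clauses over $p$, its parents and the exogenous propositions. It must leave at least one value for $p$ under every assignment to the others. An assignment to the exogenous propositions is an *extension*. The network *represents* $\Delta$ if the models of $\Delta$ are exactly the assignments that satisfy the network under some extension.

The nodes of the graph are the propositions of $\Delta$ itself. Without this restriction the question is trivial: additional nodes could guess an assignment, check it, and fall back on a fixed model if the check fails.

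Our lower bounds apply to a more permissive object. A *prefix* of an ordering is an initial segment of it. For variables with more than two values, a clause is a disjunction of statements $v\in A$.

**Definition 1 (Causal Form)** *A clause set $F$ is backtrack-free along an ordering if, for every prefix $S$, each assignment to $S$ that satisfies the clauses of $F$ lying within $S$ extends to a model of $F$. A causal form of $\Delta$ with $m$ assumptions and size $s$ consists of an ordering and at most $2^m$ clause sets. Each set has at most $s$ clauses and is backtrack-free along the ordering, and together their models are exactly the models of $\Delta$.*

A network with $m$ exogenous propositions and $s$ clauses yields a causal form. Order its graph topologically and substitute each extension into the micro theories. This remains true if only some extensions are admitted, however they are selected. In particular, $n$ assumptions always suffice for a causal form of size $n$ on $n$ propositions, by using one clause set for each model.

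**Definition 2 (Hard Family)** *A family of consistent databases, with $n$ variables and $O(n)$ constraints for infinitely many $n$, is hard if there is an $\varepsilon>0$ such that every causal form of every member satisfies*

$$s\ge 2^{\varepsilon n}\ \text{ when } m=0,\qquad\text{and}\qquad (m+1)\log^{C}(s+n)\ge\varepsilon n\ \text{ for all } m.$$

Here $C$ is an absolute constant, fixed in the proof of Lemma 1. Other constants may depend on the language, but never on $n$ or on the ordering.

## The Dichotomy

**Definition 3 (Orientable Language)** *A propositional language is orientable if one of the following three families of clauses suffices to express all its relations, without auxiliary propositions:*

1. *clauses with at most two literals;*
2. *unit clauses, implications $p\supset q$, and clauses with only negative literals;*
3. *unit clauses, implications $p\supset q$, and clauses with only positive literals.*

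**Theorem 1** *Let $\Gamma$ be a finite propositional language. If $\Gamma$ is orientable, every consistent $\Gamma$-database is represented by a symbolic causal network of linear size with no exogenous propositions. Otherwise there is a hard family of $\Gamma$-databases.*

*Proof of the first half.* Family 3 becomes family 2 when all signs are reversed. Family 1 becomes family 2 when signs are reversed so that the all-false assignment is a model. So consider family 2.

Propagate the positive units along the implications. Give each proposition $p$ thus reached the micro theory $\{p\}$, and simplify the other clauses. In each strongly connected component of the remaining implications, choose a representative $p$. Give every other member $q$ the micro theory $q\equiv p$, and replace $q$ by $p$ elsewhere. Discard tautologies.

Order the representatives so that $q$ precedes $p$ whenever $p\supset q$ remains. Assign each remaining clause to its last proposition, whose parents are the other propositions in the clauses assigned to it. That proposition occurs negatively in all these clauses, so making it false always satisfies its micro theory. ∎

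For larger domains the criterion is algebraic. A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves every relation of $\Gamma$ when applied coordinatewise. An operation of arity at least three is *near-unanimity* if it returns $a$ whenever all but at most one of its arguments equal $a$. A *$b$-compound* database is one whose original variables, now called *fields*, are partitioned into blocks of size at most $b$. Each block counts as one variable.

**Theorem 2** *Let $\Gamma$ be a finite language that contains equality, over any finite domain. If $\Gamma$ has a near-unanimity polymorphism of arity $k$, then for each fixed $b$, every consistent $b$-compound $\Gamma$-database has a causal form of size $O(n^{k-1})$ with no assumptions, along every ordering. Otherwise, for some $b$, there is a hard family of $b$-compound $\Gamma$-databases.*

The first half is classical. A relation preserved by a $k$-ary near-unanimity operation is determined by its projections on $k-1$ coordinates (Baker & Pixley 1975). It therefore suffices to list the entailed clauses on at most $k-1$ variables.

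Compound variables cannot be dropped from the second half. On the domain $\{0,1,c,d\}$, take equality and the valve relation $(\{0\}\times\{c,d\}^2)\cup\{(1,c,c),(1,d,d)\}$. Merging equal variables and putting tanks before valves gives causal forms of linear size. Yet a chain of open valves between tanks with values $c$ and $d$ is an arbitrarily long minimal inconsistent assignment, so there is no near-unanimity polymorphism.

Near-unanimity is known to characterize the languages in which a bounded level of local consistency guarantees backtrack-free search along *every* ordering (Feder & Vardi 1998; Jeavons, Cohen, & Cooper 1998). Kong, Li, and Sioutis (2018) give a related result for directional path consistency. Directed constraint networks and directional resolution, however, gain their power from a good choice of ordering (Dechter & Pearl 1991; Dechter & Rish 1994; del Val 2000). The new content of Theorems 1 and 2 is a lower bound for the *best* ordering, with clauses of any length and with assumptions.

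The closest classification by size is that of Berkholz, Mengel, and Wilhelm (2024), for decomposable negation normal form. Among propositional languages, essentially only equalities and disequalities compile compactly into that form. Their lower bounds cannot transfer to causal networks, since they apply to two-literal clauses.

## Traps

A causal form must recognize the extendable assignments of every prefix using clauses on that prefix alone. We look for a prefix on which this is difficult. Call an assignment *extendable* if it extends to a model of the database. Call a distribution *$k$-wise uniform* if any $k$ or fewer of its coordinates are jointly uniform.

**Definition 4 (Trap)** *Fix a finite alphabet $\Sigma$ and constants $b$ and $\kappa>0$. A trap for an ordering consists of a prefix $S$, a map $\alpha$ from $\Sigma^r$ to assignments of $S$, where $r=O(n)$, and a distribution $\mu$ on $\Sigma^r$. Writing $\nu$ for the uniform distribution, we require:*

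1. *each variable of $S$ depends on at most $b$ coordinates, and each coordinate affects at most $b$ variables;*
2. *$\mu$ is $\kappa n$-wise uniform, and $\alpha(z)$ is extendable whenever $\mu(z)>0$;*
3. *if $A$ is a set of extendable assignments and $\mu(\alpha^{-1}A)\ge2^{-\kappa n}$, then $\nu(\alpha^{-1}A)\le\frac12\mu(\alpha^{-1}A)$.*

We use the following theorem of Harsha and Srinivasan (2019), which sharpens Braverman (2010). Consider an AND/OR/NOT circuit of depth $d$ and size $M$, and let $k\ge(\log M)^{O(d)}\log(1/\delta)$. Its acceptance probability under any $k$-wise uniform distribution on bits is within $\delta$ of its acceptance probability under the uniform distribution.

**Lemma 1** *Suppose a family of databases has $n$ variables and $O(n)$ constraints for infinitely many $n$, and every ordering has a trap with the same $\Sigma,b,\kappa$. Then its sufficiently large members form a hard family.*

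*Proof.* Take a causal form and a trap for its ordering. We may assume $m\le\kappa n$. For a clause set $F$ on $S$, let $\mu(F)$ and $\nu(F)$ be the probabilities that $\alpha(z)$ satisfies $F$. Some clause set of the causal form has a part $F$ within $S$ with $\mu(F)\ge2^{-m}$. Every assignment satisfying $F$ is extendable, so $\nu(F)\le\mu(F)/2$.

Suppose first that $m=0$, so that $\mu(F)=1$. The failure of a clause is a conjunction of conditions, one for each of its variables. Discard the conditions that hold for every $z$. If at most $\kappa n/b$ remain, the failure has the same probability under $\nu$ as under $\mu$, namely zero. Otherwise, $\Omega(n)$ of the conditions depend on disjoint sets of coordinates, and each holds with probability at most $1-|\Sigma|^{-b}$. Thus every clause fails with $\nu$-probability at most $2^{-\Omega(n)}$. Since $\nu(F)\le1/2$, there are $2^{\Omega(n)}$ clauses.

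For general $m$, encode each coordinate by $L=\lceil\log_2(2|\Sigma|r)\rceil$ bits. Allot equally many strings to each symbol, and declare the fewer than $|\Sigma|$ leftover strings invalid. With uniform bits, all $r$ strings are valid with some probability $\theta\ge1/2$.

Define a second distribution on the bits. Draw $z$ from $\mu$. Independently for each $i$, output a random invalid string with the probability that a uniform string is invalid, and otherwise output a random string allotted to $z_i$. This distribution is $\kappa n$-wise uniform.

Now test whether all strings are valid and $\alpha(z)$ satisfies $F$. Each literal of $F$ depends on $O(\log n)$ bits, so this test is a circuit of depth three and size $(s+n)^{O(1)}$. Its acceptance probabilities under the two distributions differ by $\theta(\mu(F)-\nu(F))\ge2^{-m-2}$. The cited theorem gives $\kappa n=O((m+3)\log^C(s+n))$, where $C$ is its exponent for depth three. ∎

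## Linear Equations

The first trap comes from a sparse linear system with few solutions. A short prefix has many assignments that look possible locally, and only a tiny fraction of them can be completed.

Let $G$ be a nonzero finite vector space over $\mathbb F_p$. Let $H$ be a matrix over $\mathbb F_p$ with $N$ columns, and put $K=\{x\in G^N:Hx=0\}$. A *site* is a row or a column of $H$. The *local words* of a column are the elements of $G$. Those of a row are the solutions of its equation on the columns where it is nonzero.

**Definition 5 (Implementation)** *A database implements $H$ with overhead $a$ if all its variables, with at most two exceptions, are assigned to sites so that:*

1. *each site has at most $a$ variables, and each column has at least one;*
2. *each assigned variable $v$ has a function $\varphi_v$ of the local word at its site, and for every $x\in K$ these values, with fixed values for the exceptions, form a model;*
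3. *each assigned variable has a function $\psi_v$ of its own value, called its reading, such that $\psi_v\circ\varphi_v$ is not constant and the models produce at most $4|K|$ different vectors of readings.*

**Lemma 2** *Fix $G$ and $a$. For all large $N$ there is a matrix $H$ with $N$ columns, at most $N$ rows, between $3$ and $41$ nonzero entries per row and at most $41$ per column, with the following property. Every ordering of a database implementing $H$ with overhead $a$ has a trap, with parameters depending only on $G$ and $a$.*

*Proof.* **The matrix.** A column is *unique* for a set of rows if exactly one of those rows is nonzero in it. Put $w=41$. For some absolute $\gamma\in(0,1)$ and all large $N$, there is a $40$-regular bipartite graph on $N+N$ vertices in which every set $Y$ of at most $\gamma N$ left vertices has at least $38|Y|$ neighbors (Hoory, Linial, & Wigderson 2006). In its biadjacency matrix, such a set has at least $36|Y|$ unique columns.

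Reset the diagonal entries one at a time so that every leading principal minor is nonzero. This is possible because each minor is an affine function of its last diagonal entry, with the previous minor as slope. At most one entry per row changes. The resulting invertible matrix $H_0$ therefore satisfies:

> (E) Every set $Y$ of at most $\gamma N$ rows has at least $\frac34w|Y|$ unique columns.

In particular, two rows share at most $w/4$ columns.

Let $\eta>0$ be a small constant, chosen at the end. Delete each row independently with probability $\eta$. Since $H_0$ is invertible, the number of vectors $y$ for which $yH_0$ has weight at most $\lambda N$ is $2^{O(\lambda\log(1/\lambda))N}$. A vector $y$ of weight above $\gamma N/2$ avoids the deleted rows with probability at most $(1-\eta)^{\gamma N/2}$. So for a small enough constant $\lambda\le\eta$, some outcome $H$ satisfies (E), has $|K|\le|G|^{2\eta N}$, and satisfies:

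> (L) If $yH$ has weight at most $\lambda N$, then $y$ has weight at most $\gamma N/2$.

**The prefix.** Let $S$ be a prefix with exactly $\lfloor\gamma N/w\rfloor$ assigned variables. Let $J$ consist of the columns of their sites, so $|J|\le\gamma N$. We take a closure of the kind used in proof complexity (Alekhnovich, Hirsch, & Itsykson 2005).

Call a set of at most $\gamma N$ rows *confined* if all its unique columns lie in $J$. By (E), a confined set has at most $\gamma N/2$ rows. The union of two confined sets is therefore confined, and there is a largest one, $Y$. It contains every row that is a site of $S$. Let $J'$ consist of $J$ and the columns of $Y$. We claim:

> (C) If $yH$ has weight at most $\lambda N$ and is supported in $J'$, then $y$ is supported in $Y$.

By (L), $Y\cup\operatorname{supp}y$ has at most $\gamma N$ rows. Consider one of its unique columns. If the column meets $Y$, it is unique for $Y$ and lies in $J$. If not, $yH$ is nonzero there, so the column lies in $J'$ and hence in $J$. The union is thus confined, which proves (C).

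**The map.** Remove rows from $Y$ in rounds. Each round removes every row that has a column unique for the current set, and names one such column as that row's *pivot*. By (E), each round removes at least three quarters of the rows. After a constant number of rounds, the remaining rows occupy a set $O$ of at most $\lambda N/2$ columns. The pivots are distinct and lie outside $O$. Let $Z$ be $J'$ without $O$ and the pivots.

Let $U_0\subseteq G^{J'}$ be the solution space of the rows $Y$, and let $U=\{x\in U_0:x_O=0\}$. Apart from its own pivot, a row contains only pivots from later rounds. Solving for the pivots in reverse order therefore extends each $z\in G^Z$ to exactly one $x(z)\in U$.

Let $\alpha(z)$ give each assigned variable of $S$ the value $\varphi_v$ at $x(z)$, and give the exceptions their fixed values. The degrees and the number of rounds are bounded, so condition 1 of Definition 4 holds.

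**The distribution.** Let $\mu$ be the distribution of $x_Z$ when $x$ is uniform in $\{x\in K:x_O=0\}$. Every $\alpha(z)$ in its support is extendable.

To check uniformity it suffices to take $G=\mathbb F_p$, since the general case is a product of copies of this one. Suppose a linear form on at most $\lambda N/2$ coordinates of $Z$ vanishes on the support of $\mu$. It then equals some $yH$ plus a form supported in $O$. By (C), $y$ is supported in $Y$, so the form vanishes on $U$. The coordinates in $Z$ are free on $U$, so the form is zero. Hence $\mu$ is $\lambda N/2$-wise uniform, which gives condition 2.

**Few assignments extend.** Among the sites of $S$, greedily choose $cN$ that have disjoint columns and such that no row meets two of them. The constant $c>0$ depends on $a$ but not on $\eta$.

Their local words are independent and uniform on $U_0$. To see this, take a linear form on their columns that vanishes on $U_0$. It is a combination of rows of $Y$. Subtract the contributions of the chosen rows. If any rows remain, then by (E) one of them has at least $3w/4$ unique columns. These columns all belong to chosen sites, hence to a single chosen site. This is impossible, since two rows share at most $w/4$ columns. So the only such forms are combinations of the chosen rows.

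Each chosen site carries a nonconstant reading in $S$. A given vector of readings on $S$ therefore has probability at most $(1-|G|^{-w})^{cN}$ on $U_0$. Conditioning on $x_O=0$ multiplies this by at most $|G|^{\eta N}$. Summing over the readings of models,

$$\nu\{z:\alpha(z)\text{ is extendable}\}\le4\,|G|^{3\eta N}\,(1-|G|^{-w})^{cN}.$$

Choose $\eta$ so that this is $2^{-\Omega(N)}$. Since $n=\Theta(N)$, condition 3 holds for a small enough $\kappa$. ∎

## Switches

The second trap is a long pipeline whose valves lie in the prefix and whose tanks lie outside it. We need a sparse layout in which every ordering creates such a pipeline, and in which operating its valves disturbs nothing else.

A *gate* is a tuple $(k_0,k_1,k_2,k_3,u,v)$ of six distinct elements of a set of $N$ *junctions*. The first four are its *keys* and the last two are its *ends*. Relative to a set $T$ of junctions, a gate is *usable* if its keys lie in $T$ and its ends lie outside $T$.

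A junction $k\in T$ may be given a *handle*, which is a non-usable gate containing $k$. The *cluster* of $k$ is the set of junctions in its handle, or $\{k\}$ if it has none.

**Lemma 3** *There are constants $d,\delta>0$ such that, for all large $N$, some collection of at most $dN$ gates, with at most $12d$ at each junction, has the following property. Let $N/2\le|T|\le N/2+4$, let handles be chosen arbitrarily, and put $\ell=\lfloor\delta N\rfloor$. Then there are distinct junctions $u_0,\dots,u_\ell$ and usable gates $g_1,\dots,g_\ell$, where $g_i$ has ends $u_{i-1}$ and $u_i$ in some order, such that:*

1. *the clusters of the $4\ell$ keys are pairwise disjoint and contain no $u_i$;*
2. *apart from the $g_i$ and the handles of their keys, no gate contains two junctions from the union of these clusters and the path.*

*Proof.* **The layout.** Take $d$ large and draw $dN$ independent uniform six-tuples. For a fixed $T$, about $dN/64$ are expected to be usable. By Chernoff's bound and a union bound, with high probability at least $dN/100$ are usable for every $T$.

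Consider the incidence graph between junctions and tuples, and put $\theta=(12d)^{-7}$. The probability that some $t$ vertices span more than $(1+\theta)t$ edges is at most

$$\binom{(d+1)N}{t}2^{6t}\left(\frac tN\right)^{(1+\theta)t}\le\left(64e(d+1)\left(\frac tN\right)^{\theta}\right)^{t}.$$

For a small constant $\delta_0$, the sum over $1\le t\le\delta_0N$ tends to zero.

Delete the tuples that repeat a junction or contain a junction of degree above $12d$. The expected fraction deleted is $e^{-\Omega(d)}+o(1)$. We can therefore fix an outcome with both preceding properties in which at most $dN/200$ tuples are deleted.

**Fresh gates.** Let $W$ be a set of junctions, and let $g$ be a gate containing $u\in W$. Call the pair $(u,g)$ *fresh* if, after the edge $ug$ is removed, the vertices within distance five of $g$ induce a tree that avoids $W$. A pair that is not fresh stays so when $W$ grows.

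If $|W|\le\theta\delta_0N$, at most $4|W|$ pairs are not fresh. To prove this, take the subgraph induced by the vertices within distance six of $W$. It has at most $|W|/\theta$ vertices, so its edges outnumber its vertices by at most $|W|$. Repeatedly prune leaves outside $W$, which preserves this difference. Every remaining vertex outside $W$ has degree at least two, so the remaining degrees in $W$ sum to at most $4|W|$. Every pruned edge at $W$ is a bridge to a tree avoiding $W$, and so gives a fresh pair.

**The search.** We adapt the depth-first search for induced paths of Draganić, Glock, and Krivelevich (2022). View the usable gates, of which there are at least $dN/200$, as edges between their ends. Repeatedly discard junctions outside $T$ with degree below $d/200$. At least $dN/400$ edges survive. The surviving set $X$ thus has size $\Omega(N)$ and minimum degree at least $d/200$.

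Keep a stack and a set $W$, both initially empty, and repeat the following:

- If the stack is empty, push a junction of $X\setminus W$ and add it to $W$.
- If its top $u$ has a usable gate $g$ to some $v\in X$ with $(u,g)$ fresh, push $v$. Add $v$ and the clusters of the four keys to $W$.
- Otherwise, pop $u$.

Nothing leaves $W$, and each push adds at most $25$ junctions. Suppose $\ell$ junctions are popped before the stack reaches height $\ell+1$. Then $|W|\le50\ell$, which for small $\delta$ is below both $|X|$ and $\theta\delta_0N$. But the popped junctions supply at least $\ell d/200$ pairs that are not fresh. This exceeds $4|W|$ when $d>40000$, a contradiction.

So the stack reaches height $\ell+1$, and it gives the path. At each push through a gate $g$, the new junctions lie within distance three of $g$. Every gate containing one of them has all its junctions within distance five. Freshness now gives both assertions by induction along the path. ∎

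## Propositional Languages

We now prove the second half of Theorem 1. By the classification of Post (1941), with the clause descriptions of Creignou, Kolaitis, and Zanuttini (2008), a propositional language that is not orientable falls under one of four cases:

- **(U)** Every polymorphism is a constant, a projection or a negated projection.
- **(A)** Every polymorphism is affine over $\mathbb F_2$, and $x\oplus y\oplus z$ is one.
- **(H)** Every polymorphism is a constant or a conjunction of variables, and $x\wedge y$ is one.
- **(H′)** The dual of (H), which reduces to (H) by exchanging the truth values.

The usual reductions between languages need care here. They add auxiliary propositions, and a causal form may put those first. We therefore keep track of every auxiliary proposition.

Our tool is the *indicator database* $I_k$ (Jeavons, Cohen, & Gyssens 1997). It has a proposition $y_c$ for each $c\in\{0,1\}^k$. It contains every $\Gamma$-constraint that holds under all $k$ assignments $y_c=c_i$, for $i=1,\dots,k$. Its models are exactly the truth tables of the $k$-ary polymorphisms. In every copy we identify $y_{0\cdots0}$ and $y_{1\cdots1}$ with two shared propositions, $\mathsf{zero}$ and $\mathsf{one}$.

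**Cases (U) and (A).** Take $H$ from Lemma 2 with $G=\mathbb F_2$. For each row, list some of its local words: all of them in case (U), and the zero word together with a basis in case (A). If the list has $k$ words, take a copy of $I_k$. Each column $j$ of the row has a vector $c$ of entries down the list, and we identify $y_c$ with a shared proposition $x_j$. These vectors are distinct and nonconstant, since the row has at least three nonzero entries. Assign $x_j$ to its column and the unshared propositions to the row. The overhead is bounded independently of $H$.

Each local word extends to a model of its copy with $\mathsf{zero}=0$ and $\mathsf{one}=1$. For listed words we use projections, and for the other words in case (A) we use sums of an odd number of arguments. This defines $\varphi_v$. It is nonconstant because it is nonconstant on the listed words.

Conversely, the description of the polymorphisms shows that in every model, adding $\mathsf{zero}$ to each coordinate of $x$ gives an element of $K$. It also shows that $x$, $\mathsf{zero}$ and $\mathsf{one}$ determine the polymorphism in each copy. So there are at most $4|K|$ models. With identity maps as readings, the database implements $H$, and Lemmas 2 and 1 apply.

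**Case (H).** In $I_3$, identify each $y_{(c_1,c_2,c_3)}$ with $y_{(c_1c_3,\,c_2c_3,\,c_3)}$. Five propositions remain. Every model is either constant or satisfies

$$\mathsf{zero}=0,\qquad\mathsf{one}=1,\qquad y_{001}=y_{101}\wedge y_{011}.$$

All four assignments of the second kind occur, through the polymorphisms $c_3$, $c_1c_3$, $c_2c_3$ and $c_1c_2c_3$. (Compare the weak bases of Lagerkvist 2014.) We can thus impose any system of equations $e=p\wedge q$. Since $\mathsf{zero}$ and $\mathsf{one}$ are shared, the only extra models give all propositions the same value.

Take the layout of Lemma 3. Give each junction $u$ two propositions $u[0]$ and $u[1]$, its *rails*, with $\mathsf{zero}=u[0]\wedge u[1]$. For each gate and all $a,b,\beta\in\{0,1\}$, add a new proposition $e$ with

$$e=k_\beta[a]\wedge u[b],\qquad e=k_\beta[a]\wedge v[b\oplus\beta].$$

For each gate and all $a,b\in\{0,1\}$, add a new proposition $f$ with

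$$f=k_2[a]\wedge k_3[b],\qquad f=f\wedge u[0],\qquad f=f\wedge v[0].$$

Say that a junction is *on* if one of its rails is true. If $k_0$ is on, the rails of the two ends are connected straight. If $k_1$ is on, they are connected crosswise. If $k_2$ and $k_3$ are both on, rail $0$ is true at both ends.

For a rail $q$, put $\operatorname{cl}(q)=\{q\}$. For a gate proposition $q$, let $\operatorname{cl}(q)$ consist of $q$ and the rails in its equations. In both cases $q$ forces all of $\operatorname{cl}(q)$. Say that $q$ *touches* the junctions with a rail in $\operatorname{cl}(q)$. It touches at most four, and a gate proposition touches both ends of its gate.

Given an ordering, let $S$ be the shortest prefix touching at least $N/2$ junctions, and let $T$ be the set it touches. For each $k\in T$, choose $q_k\in S$ touching $k$. If $q_k$ belongs to a gate, make that gate the handle of $k$. This gate is not usable, since its ends lie in $T$. Take the path from Lemma 3. Neither the rails of the $u_i$ nor the propositions of the $g_i$ lie in $S$.

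For $z=(z_2,\dots,z_{\ell-1})\in\{0,1\}^{\ell-2}$, call the following keys *active*: the keys $k_2,k_3$ of $g_1$ and $g_\ell$, and the key $k_{z_i}$ of each other $g_i$. Let $\alpha(z)$ make a proposition of $S$ true exactly when it is $\mathsf{one}$ or lies in $\operatorname{cl}(q_k)$ for an active key $k$. The clusters are disjoint, so condition 1 of Definition 4 holds. We claim that $\alpha(z)$ is extendable exactly when $z$ has even parity.

Consider a model extending $\alpha(z)$. It is not constant, since $q_k$ is true for the active keys of the path and false for its other keys. So it satisfies all the equations, with $\mathsf{zero}=0$. The end gates force $u_1[0]$ and $u_{\ell-1}[0]$. The intermediate gates carry the first of these to $u_{\ell-1}[z_2\oplus\dots\oplus z_{\ell-1}]$. The two rails of a junction exclude each other, so the parity is even.

Conversely, suppose the parity is even. Make true the rails in $\operatorname{cl}(q_k)$ for active $k$, the rails $u_0[0],u_1[0],u_\ell[0]$, and the rails $u_i[z_2\oplus\dots\oplus z_i]$ for $2\le i<\ell$. Make all other rails false, and evaluate each gate proposition by its first equation. No junction has two true rails, and the gates are of three kinds:

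- On a path gate, the equations hold by construction.
- On the handle of a path key $k$, the true propositions are exactly $\operatorname{cl}(q_k)$ if $k$ is active, and there are none otherwise. The equations hold in both cases.
- Every other gate has at most one junction on, by Lemma 3. All its propositions are false and its equations hold.

This model extends $\alpha(z)$, which proves the claim.

Let $\mu$ be uniform on the strings of even parity. It is $(\ell-3)$-wise uniform, and $\nu=\mu/2$ on every set of even strings. We have a trap, and Lemma 1 completes the proof of Theorem 1. ∎

## Languages over Finite Domains

We now prove the second half of Theorem 2. Give every compound variable a field $c_a$ for each $a\in D$, and link corresponding fields of all variables by chains of equalities. Our traps always set $c_a=a$. In any model extending such a prefix assignment, these fields act as constants.

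Let $\mathbf A$ be the algebra on $D$ of all idempotent polymorphisms of $\Gamma$, those with $t(a,\dots,a)=a$. Let $\mathcal V$ be the variety it generates. We use four known facts.

1. Every nonempty relation preserved by $\mathbf A$ is definable from $\Gamma$ and constants by conjunction and existential quantification (Geiger 1968). We keep the quantified variables as extra fields, called *witnesses*.
2. If $\mathcal V$ is congruence distributive, then $\Gamma$, being finite, has a near-unanimity polymorphism (Barto 2013).
3. If $\mathcal V$ is not congruence meet-semidistributive, some subalgebra $B$ of $\mathbf A$ has a homomorphism $\pi$ onto an algebra whose universe is a nonzero $\mathbb F_p$-vector space $G$ and whose operations are linear (Hobby & McKenzie 1988; Valeriote 2009).
4. $\mathcal V$ is congruence modular if, in its free algebra on $a,b,c,d$, the pair $(a,d)$ lies in $\theta_0\vee(\theta_1\wedge\theta_2)$. Here $\theta_0$ is the congruence generated by $(b,c)$, $\theta_1$ is generated by $(a,b),(c,d)$, and $\theta_2$ by $(a,d),(b,c)$ (Day 1969).

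A lattice that is both modular and meet-semidistributive is distributive. By fact 2, a language without a near-unanimity polymorphism therefore falls under one of the following two cases.

**$\mathcal V$ is not congruence meet-semidistributive.** Take $B,\pi,G$ from fact 3, and $H$ from Lemma 2 with overhead one. The variable of column $j$ holds a field $x_j$ constrained to lie in $B$, together with its witnesses. The variable of a row holds equal copies of the fields $x_j$ in that row. It also holds witnesses for the statement that their images under $\pi$ satisfy the row's equation. Fact 1 supplies these definitions.

Fixed representatives for the elements of $G$, with fixed witnesses, give the maps $\varphi_v$. The reading of a variable is the image of its $x$-fields under $\pi$. It is a special symbol if these fields are not in $B$ or the constants are wrong. Models produce at most $|K|+1$ vectors of readings. The database thus implements $H$, and Lemmas 2 and 1 apply.

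**$\mathcal V$ is not congruence modular.** Here we extract a switch. The identities used below appear in Dent, Kearnes, and Szendrei (2012). Bova, Chen, and Valeriote (2013) use related gadgets for hardness proofs.

Let $P$ be the set of binary operations of $\mathbf A$, each stored in $|D|^2$ fields, and let $x,y\in P$ be the two projections. The relation

$$R=\{\,(t(x,y,y,x),\ t(x,x,y,y),\ t(x,y,y,y)) : t\text{ a 4-ary operation of }\mathbf A\,\}$$

is preserved by $\mathbf A$, so it is definable. Taking $t$ to be a projection shows that it contains $(x,x,x)$, $(x,y,y)$, $(y,x,y)$ and $(y,y,y)$.

Join $f,f'\in P$ by an undirected edge when $(x,f,f')\in R$. We claim that $x$ and $y$ lie in different components. An edge comes from an operation $t$ with $t(x,y,y,x)=x$. In the free algebra of fact 4,

$$t(a,a,d,d)\ \ \theta_1\ \ t(a,b,c,d)\ \ \theta_0\ \ t(a,c,c,d)\ \ \theta_1\ \ t(a,d,d,d),$$

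and all four elements are $\theta_2$-related to $a$. So $f(a,d)$ and $f'(a,d)$ are related by $\theta_0\vee(\theta_1\wedge\theta_2)$. A path from $x$ to $y$ would then relate $a$ to $d$ and make $\mathcal V$ modular. This proves the claim.

A *wire* between $f$ and $f'$ with switch $\sigma$ is the pair of constraints $R(\sigma,f,h)$ and $R(\sigma,f',h)$, where $h$ is new. Call the switch *on* if $\sigma=x$ and *off* if $\sigma=y$. A wire behaves as follows:

- When on, it forces $f$ and $f'$ into the same component, and it permits $f=f'\in\{x,y\}$.
- When off, it permits all $f,f'\in\{x,y\}$, with $h=y$.

Take the layout of Lemma 3, with one compound variable for each junction $u$. This variable holds two $P$-valued rails $u[0],u[1]$. Each gate has three switches $\sigma_0,\sigma_1,\sigma_2$, stored at its keys $k_0,k_1,k_2$. For $b,\beta\in\{0,1\}$, the switch $\sigma_\beta$ controls a wire between $u[b]$ and $v[b\oplus\beta]$. At both ends, $\sigma_2$ controls a wire from rail $0$ to the constant $x$ and a wire from rail $1$ to the constant $y$.

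Store the witnesses for each half of a wire with the rail that this half mentions, and store $h$ with either rail. For a wire to a constant, store all of these with its rail. Each variable then has a bounded number of fields.

Given an ordering, let $S=T$ be its first $\lceil N/2\rceil$ variables. Take the path of Lemma 3, with no handles. For $z\in\{0,1\}^{\ell-2}$, turn on $\sigma_2$ in $g_1$ and $g_\ell$, and $\sigma_{z_i}$ in each other $g_i$. Turn off all other switches, and set all rails in $T$ to $y$. Every wire with a rail in $T$ is off. Its fields stored in $T$ can therefore take fixed values that work for either value $x,y$ of a rail outside $T$. This defines $\alpha(z)$, and condition 1 of Definition 4 holds.

If the parity of $z$ is odd, wires that are on connect the constant $x$ at $u_1$ to the constant $y$ at $u_{\ell-1}$. So $\alpha(z)$ is not extendable. If the parity is even, give the value $x$ to the path rails that were true in case (H), and give $y$ to all other rails. Every wire can then be satisfied. The uniform distribution on even strings again gives a trap, and Lemma 1 completes the proof of Theorem 2. ∎

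## Applications of the Dichotomy

Throughout this section, $\Delta$ belongs to a hard family for a propositional language that is not orientable. It may, for example, be a Horn database with $O(n)$ clauses of length at most three.

**Causal independence** The principle of causal independence of Darwiche and Pearl (1994) requires that, under each consistent extension, every proposition be logically independent of its non-descendants given its parents. Suppose a database satisfies this principle for a structure with at most $k$ parents per node. Suppose also that forgetting its $m$ exogenous propositions gives $\Delta$.

For each consistent extension, write one clause for every impossible assignment to a proposition and its parents. By induction along a topological ordering, independence makes this clause set backtrack-free and equivalent to the database under that extension. We obtain a causal form of size at most $n2^{k+1}$. Hence $k=\Omega(n)$ when $m=0$, and in general

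$$(m+1)(k+\log n)^C=\Omega(n).$$

This conclusion is semantic, so it holds however the mechanisms are written.

**Nonmonotonic reasoning** A causal form may use any subset of the extensions at no cost. The lower bounds therefore survive any rule that selects a fixed set of preferred extensions, including minimization of abnormalities. To represent $\Delta$ by a network of polynomial size, such a scheme needs $n/\mathrm{polylog}\,n$ abnormality propositions.

**Probabilistic networks** The zero entries in the tables of a Bayesian network give a backtrack-free clause set for its support. So every Bayesian network on the propositions of $\Delta$ whose support is exactly the set of models of $\Delta$ has a node with $\Omega(n)$ parents, whatever probabilities it assigns. If a hidden root with $2^m$ states is added as a parent of every node, the displayed tradeoff applies.

**Variable elimination** Directional resolution produces an equivalent clause set that is backtrack-free along its ordering (Dechter & Rish 1994). On $\Delta$ it must produce $2^{\Omega(n)}$ clauses for every ordering. No rewriting of its output that preserves equivalence and backtrack-freeness avoids this. The bound holds even for the Horn databases, whose consistency can be decided in linear time.

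## Conclusion

For finite propositional languages, the worst-case cost of a causal description without exogenous propositions is either linear or exponential. In the exponential case, polynomial size requires a nearly linear number of exogenous propositions. Over larger domains, with equality and compound variables, near-unanimity marks the boundary for backtrack-free forms.

We have not classified non-Boolean languages without compound variables, where the valve relation shows that the boundary is different. We also leave open whether the polylogarithmic factor in the bound on exogenous propositions can be removed.
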